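# On the matrix-vector complexity of robust regression with polynomially many samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust linear regression in dimension $d$, with corruption rate $\epsilon$ and Gaussian covariates whose unknown covariance has condition number at most $\kappa$. The fast algorithm analysed by Adil, Błasiok, Chen and Sridharan has prediction error $O(\sigma\sqrt{\epsilon\kappa})$ and needs $\epsilon\kappa\lesssim1$. Their lower bounds explain these two limitations only below about $d^2$ samples, and slower polynomial-time algorithms overcome both above that point.

We prove that both limitations persist at every polynomial sample size for algorithms that access the covariates through few matrix-vector products. Let $\kappa\ge2$, let $1/\epsilon$ and $\kappa$ be $d^{o(1)}$, and fix $K\ge1$. For an absolute constant $c>0$, every algorithm with $d^K$ samples and $d^{c/\log(2K)}$ adaptive products has worst-case error $\Omega(\sigma\sqrt{\epsilon\kappa})$. If $\epsilon\kappa\ge64$, it cannot improve on the zero estimator by any constant factor. The bound is unconditional, and allows exact arithmetic and unlimited computation between products. It extends to mean estimation and preconditioning.

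## 1 Introduction

Fast robust estimators are built from gradient steps, power iterations and reweighting. Their guarantees deteriorate when the covariates are ill-conditioned. We ask whether more data can repair this.

**Definition 1.1 (Robust linear regression).** Let $D$ be the law of $(X,Y)$, where $X\sim\mathcal N(0,\Sigma)$ and $Y=\langle X,\beta\rangle+\eta$ with independent $\eta\sim\mathcal N(0,\sigma^2)$. The matrix $\Sigma$ is unknown and satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$. We receive $n$ independent samples from $(1-\epsilon)D+\epsilon E$, with $E$ arbitrary, and seek $\hat\beta$ with small error $\|\hat\beta-\beta\|_\Sigma$.

This is Huber contamination. Lower bounds for it carry over to strong contamination at rate $2\epsilon$ once $\epsilon n\to\infty$.

**Fast algorithms and their limitations.** Adil, Błasiok, Chen and Sridharan [ABCS26] show that the algorithm of [JLST21] attains error $O(\sigma\sqrt{\epsilon\kappa})$ from $\tilde O(d/\epsilon^4)$ samples in time $\tilde O(nd\sqrt\kappa/\epsilon)$, provided $\epsilon\kappa\lesssim1$. They give statistical query (SQ) evidence that this error is needed with few samples, and low-degree evidence for the condition on $\epsilon\kappa$.

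Evidence against all efficient algorithms has to stop near $d^2$ samples. For small $\epsilon$, the polynomial-time algorithm of [DKS19] reaches error $O(\sigma\epsilon\log(1/\epsilon))$ from $\tilde O(d^2/\epsilon^2)$ samples, whatever $\kappa$ is. This leaves a question about the fast methods themselves.

> *Given enough samples, can these methods beat the error $\sigma\sqrt{\epsilon\kappa}$, or work when $\epsilon\kappa\gg1$?*

**The model.** We use the standard oracle model of iterative linear algebra.

**Definition 1.2 (Matrix-vector algorithm).** Let $\mathbf X\in\mathbb R^{n\times d}$ hold the observed covariates. The algorithm sees all the labels. Each *query* returns $\mathbf Xw$ or $\mathbf X^\top a$ exactly, for a vector of its choice. Queries may be adaptive and randomized. Time and memory are unrestricted.

One query gives every residual at a candidate regressor. A second gives the gradient of any loss of the residuals, under any weighting of the samples. The model also covers power iteration on reweighted covariances, sketched outlier scores and sketched row norms. These are the operations behind the algorithm of [JLST21, ABCS26], whose running time corresponds to $\tilde O(\sqrt\kappa/\epsilon)$ products.

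**Theorem 1.3 (Matrix-vector lower bound).** *There is an absolute constant $c>0$ with the following property. Let $K\ge1$ and $\Lambda=d^{c/\log(2K)}$, and assume $K\log d\le\Lambda$. Let $\epsilon\in(0,1/2)$, $\kappa\ge2$ and $\alpha>0$ satisfy*
$$\max\{1/\epsilon,\kappa,\alpha\}\le\Lambda^{1/4},\qquad \frac{\alpha^2}{1+\alpha^2}\le\frac{\epsilon\kappa}{64}.$$
*There is a distribution over instances of Definition 1.1, all with $\|\beta\|_\Sigma=(1-o(1))\alpha\sigma$, on which every algorithm with at most $d^K$ samples and at most $\Lambda$ queries has*
$$\|\hat\beta-\beta\|_\Sigma\ge(1-o(1))\|\beta\|_\Sigma$$
*with probability $1-o(1)$. All parameters may depend on $d$, and the $o(1)$ terms vanish uniformly as $d\to\infty$.*

The next three consequences hold within the parameter range of the theorem.

**Error rate.** The choice $\alpha=\sqrt{\epsilon\kappa}/8$ gives error at least $(1/8-o(1))\sigma\sqrt{\epsilon\kappa}$. So the rate of [ABCS26] is optimal up to a constant for algorithms with $d^{o(1)}$ queries and polynomially many samples.

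**Corruption rate and condition number.** If $\epsilon\kappa\ge64$, every $\alpha\le\Lambda^{1/4}$ is allowed. These algorithms then fail to beat $\hat\beta=0$ even when the signal is far above the noise. The authors of [ABCS26] ask whether $\tilde O(d\epsilon^2\kappa^2)$ samples allow non-trivial error efficiently when $\epsilon\kappa\gg1$. For this class of algorithms, no polynomial number of samples does.

**Superpolynomial sample sizes.** We may take $K=\exp(c'\sqrt{\log d})$ for a small constant $c'>0$. Then $\exp(c'\sqrt{\log d})$ queries are insufficient even with $\exp(\exp(c'\sqrt{\log d}))$ samples.

*Table 1. Lower bounds for robust regression with unknown covariance.*

| Paper | Algorithms | Sample range | Guarantee ruled out |
|---|---|---|---|
| [DKS19] | SQ | up to about $d^2e^{-O(1/\epsilon)}$ | $o(\sigma\sqrt\epsilon)$ |
| [ABCS26] | SQ | up to about $d^2e^{-O(1/\epsilon)}/\sqrt\kappa$ | $o(\sigma\sqrt{\epsilon\kappa})$, for $\epsilon\kappa\lesssim1$ |
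| [ABCS26] | low-degree tests | up to about $\min\{d\epsilon^2\kappa^2,\epsilon^2d^2\}$ | small relative error, for $\epsilon\kappa\gtrsim1$ |
| Theorem 1.3 | $d^{c/\log(2K)}$ products | $d^K$, any fixed $K$ | both, for $\kappa\ge2$ and $1/\epsilon,\kappa=d^{o(1)}$ |

Theorem 1.3 bounds queries and is not a lower bound on running time. In particular, it does not cover algorithms that compute all row norms exactly or read many rows entry by entry.

## 2 Related Work

**Robust regression.** Near-linear-time algorithms appear in [CAT+20, JLST21, ABCS26], following fast mean estimators such as [DHL19]. Lower bounds by moment matching along a hidden direction go back to [DKS17]. The idea of matching three moments conditionally on the label is due to [DKS19], and [ABCS26] extended it to large $\kappa$. Our Lemma 5.2 is a version of that construction. Lower bounds for covariance-aware mean estimation, up to about $\epsilon^2d^2$ samples, are in [DHPT25].

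**Matrix-vector lower bounds.** Tracking the overlap of the queries with a planted vector is the approach of [SAR18]. Lower bounds for least squares and linear systems appear in [BHSW20, DEM26]. They concern uncorrupted problems, which need only logarithmically many products at constant $\kappa$. The bounds of [CMW20] for first-order estimation take $n$ proportional to $d$ and a constant number of iterations. We know of no earlier matrix-vector bound showing that outliers force polynomially many queries at every polynomial sample size.

**Tools.** We use Gaussian conditioning as in [Bol14], the small-ball method [KM15], and the duality between norming inequalities and quadrature rules [MNW01]. The union bound over short transcripts comes from adaptive data analysis [DFH+15].

## 3 Technical Overview

This section is informal. The proofs begin in Section 5.

### 3.1 Why Moment Matching Is Not Enough

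The usual hard instance is Gaussian except along a hidden direction $v$, where three moments are matched. For small $\epsilon$ the fourth cannot be matched. The outliers must supply a constant amount of variance, which makes the fourth moment $\Omega(1/\epsilon)$.

A few products can exploit this. Suppose a unit vector $w$ has overlap $\rho$ with $v$, and take a unit vector $a$ with $a_i\propto\mathrm{He}_3(\langle X_i,w\rangle)$. The part of $\mathbf X^\top a$ orthogonal to $w$ is about $\sqrt n\rho^3v$ plus noise of norm $\sqrt d$. Starting from $\rho\approx d^{-1/2}$, the overlap grows once $n\gg d^3$. This is the familiar threshold for gradient methods [BGJ21].

### 3.2 Masking the Signal

We spend half of the corruption budget on a *mask*. It is a mixture of Gaussians $\mathcal N(su_j,I)$ with random centers $u_j$ that are independent of $v$. Outside the span of the earlier right queries, the answer $\mathbf X^\top a$ then has the form
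$$\theta v+s\sum_j\varphi(j)u_j+\text{noise}.$$
We show that $\theta\approx\langle\varphi,b\rangle$ for a single short vector $b$ and all the queries $a$. Any weighting that amplifies $v$ therefore amplifies the unknown centers much more.

The vector $b$ comes from a quadrature rule on the projected centers. For the error to fall below $n^{-1/2}$, the rule must be exact to high degree. We use several levels of centers, each doubling the degree. About $\log K$ levels are needed, which explains the exponent in Theorem 1.3.

### 3.3 Handling Adaptivity

Each answer also leaks information about which rows belong to which component. The total leakage is too large for a single union bound. We therefore reveal the components one level at a time. Higher levels leak more, but their quadrature weights are much smaller.

## 4 Preliminaries

### 4.1 Organization

Section 5 reduces Theorem 1.3 to a statement about hidden directions. Section 6 proves that statement from one main lemma, which Section 7 proves. Section 8 treats mean estimation and preconditioning.

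### 4.2 Notation

We write $\|u\|_S^2=u^\top Su$. For a subspace $W$, or the column span of a matrix $W$, the projections onto it and onto its complement are $\Pi_W$ and $\Pi_W^\perp$. For a polynomial $Q$, we write $Q_r$ for its homogeneous part of degree $r$ and $\|Q\|_1$ for the sum of the absolute values of its monomial coefficients. The letter $C$ denotes absolute constants.

Throughout, $K$ and $\Lambda$ are as in Theorem 1.3, $c=10^{-5}$, and $d$ is large. An algorithm can ignore rows, so we take $n=\lfloor d^K\rfloor$. Thus
$$\log d\le\log n\le\Lambda\le d^{1/1000},$$
and $\Lambda$ exceeds any fixed constant. The input distribution will not depend on the algorithm, so we may assume that the algorithm is deterministic.

### 4.3 Standard Facts

**Fact 4.1 (Adaptive conditioning).** If each query is a function of the earlier answers, then the conditional law of the unknowns given the answers is the same as if the realized queries had been fixed in advance. In particular, suppose a standard Gaussian matrix $B$ has been queried on the right on $W$ and on the left on $U$. Then $\Pi_U^\perp B\Pi_W^\perp$ is conditionally distributed as it would be for a fresh Gaussian matrix.

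**Fact 4.2 ([HKZ12]).** Let $e\in\mathbb R^n$ have independent centered coordinates that are subgaussian with variance proxy $\varsigma^2$. Let $A$ have $t$ orthonormal columns. For $u\ge t$, we have $\Pr[\|A^\top e\|^2>5\varsigma^2u]\le e^{-u}$.

**Fact 4.3 ([GJ95], [Ver18, Chapter 8]).** A class of sets defined by a Boolean combination of three polynomial inequalities of degree at most $m$, with $q$ real parameters, has VC dimension $V\le Cq\log(2m)$. Given $N$ independent samples, with probability at least $1-e^{-u}$ all empirical probabilities in the class are within $C\sqrt{(V+u)/N}$ of the true ones.

**Hermite polynomials.** The probabilists' Hermite polynomials satisfy $\mathrm{He}_m(t)=\mathbb E(t+\mathrm ig)^m$ for $g\sim\mathcal N(0,1)$. Hence
$$|\mathrm{He}_m(t)|\le(|t|+\sqrt m)^m,\qquad\|\mathrm{He}_m\|_1\le(1+\sqrt m)^m\le4^m\sqrt{m!}.\tag{4.1}$$
The density of $\mathcal N(u,I)$ relative to $\mathcal N(0,I)$ is
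$$\Phi(x,u)=e^{\langle x,u\rangle-\|u\|^2/2}=\sum_{m\ge0}\Phi_m(x,u),\qquad\Phi_m(x,u)=\frac{\|u\|^m}{m!}\mathrm{He}_m\Big(\frac{\langle x,u\rangle}{\|u\|}\Big).$$
Each $\Phi_m$ is a homogeneous polynomial of degree $m$ in $u$. By (4.1) and $m!\ge(m/e)^m$,
$$|\Phi_m(x,u)|\le\big(\Lambda^3\|u\|/\sqrt m\big)^m\qquad\text{for }\|x\|\le\Lambda^2,\ m\ge1.\tag{4.2}$$

## 5 Matrix-Vector Lower Bound for Robust Linear Regression

Draw $v\sim\mathcal N(0,I/d)$ conditioned on $1-d^{-1/2}\le\|v\|^2\le1$. By the central limit theorem, this event has probability $\Omega(1)$. Given $\gamma<1$ and a law $\pi$ on $\mathbb R^2$, let $P_v$ be the law of $(g+zv,\,y)$, where $(y,z)\sim\pi$ and $g\sim\mathcal N(0,I-\gamma vv^\top)$ are independent.

**Theorem 5.1 (Hiding a direction).** *Let $\gamma\in[1/2,1-1/\Lambda]$ and $p\in[1/\Lambda,1/2]$. Suppose that under $\pi$,*
$$\mathbb E[z\mid y]=\mathbb E[z^3\mid y]=0,\quad\mathbb E[z^2\mid y]=\gamma,\quad|z|\le\Lambda+|y|,\quad\Pr[|y|>\Lambda]\le e^{-2\Lambda}.$$
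*There is a random distribution $\mathcal M$, independent of $v$, with the following property. Given $n$ samples from $(1-p)P_v+p\mathcal M$, the output $\hat w$ of any algorithm with at most $\Lambda$ queries satisfies $|\langle\hat w,v\rangle|\le\Lambda^5d^{-1/2}\|\hat w\|$ with probability $1-o(1)$.*

We use the conclusion in the following form. Let $S\succ0$ have condition number at most $\Lambda$ and have $v$ as an eigenvector. The cosine between $\hat w$ and $v$ in the $S$ inner product is at most $\sqrt\Lambda$ times the Euclidean cosine in absolute value, so it is $o(1)$. Therefore
$$\|\hat w-tv\|_S\ge(1-o(1))\|tv\|_S\qquad\text{for all }t\in\mathbb R.\tag{5.1}$$

**Lemma 5.2 (Moment matching).** *Let $\gamma\in[1/2,1]$, $\bar\mu\in(0,1/2]$ and $z_0\in\mathbb R$. There is a positive measure $\nu_{z_0}$, depending measurably on $z_0$, with mass at most $13\max\{z_0^2,\bar\mu^2\}$ and support in $\{|z|\le\max\{2|z_0|,1/\bar\mu\}\}$. Adding a unit mass at $z_0$ to $\nu_{z_0}$ and normalizing gives a law whose first three moments are $0,\gamma,0$.*

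### 5.1 Proof of Theorem 1.3

Set
$$\bar\mu=\frac{\sqrt\epsilon}8,\qquad\mu^2=\frac{\alpha^2}{\kappa(1+\alpha^2)},\qquad\gamma=1-\frac1{\kappa(1+\alpha^2)},\qquad p=\frac\epsilon2.$$
The assumptions give $\mu\le\bar\mu$ and place $\gamma$ and $p$ in the required ranges.

Define $\pi$ as follows. Weight $y$ by the standard Gaussian density. Given $y$, weight $z$ by $\nu_{\mu y}$ plus a unit mass at $\mu y$. Then normalize. The total mass before normalizing is at most $1+13(\mu^2+\bar\mu^2)\le1+\epsilon/2$. The density of $y$ is at most $2+y^2$ times the Gaussian density, and $|z|\le1/\bar\mu+|y|$. So Theorem 5.1 applies.

Let $D$ be the law of $(g+\mu yv,y)$ with $y\sim\mathcal N(0,1)$. It has weight at least $(1-\epsilon/2)^2\ge1-\epsilon$ in $(1-p)P_v+p\mathcal M$. It is a centered Gaussian law, hence a linear model with independent Gaussian noise. Its parameters are
$$\Sigma=I-(1-1/\kappa)vv^\top,\qquad\beta=\mu\Sigma^{-1}v,\qquad\sigma^2=1-\|\beta\|_\Sigma^2.$$
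Thus $\kappa^{-1}I\preceq\Sigma\preceq I$. Since $1-\gamma\ge1/\Lambda\gg d^{-1/2}$,
$$\frac{\|\beta\|_\Sigma^2}{\sigma^2}=\frac{\mu^2\|v\|^2}{1-\gamma\|v\|^2}=(1-o(1))\alpha^2.$$
The vector $\beta$ is a multiple of $v$, so (5.1) with $S=\Sigma$ finishes the proof. ∎

### 5.2 Proof of Lemma 5.2

By reflection, assume $z_0\ge0$. Let $\bar z=\max\{z_0,\bar\mu\}$ and $H=\max\{z_0,1/(6\bar z)\}$. Place mass $q=(z_0-z_0^3/H^2)/(6H)\ge0$ at $2H$, and mass $q'=z_0/H+2q$ at $-H$.

Together with the unit mass at $z_0$, these have vanishing first and third moments. Their second moment is $S=z_0^2+2z_0H-z_0^3/H$. Also $q+q'\le3z_0/(2H)\le\min\{3/2,9\bar z^2\}$.

Let $\Delta=\gamma(1+q+q')-S$, which is at most $5/2$.

- If $\Delta\ge0$, split mass $\Delta/(\bar\mu^{-2}-\gamma)\le4\bar\mu^2$ equally between $\pm1/\bar\mu$.
- If $\Delta<0$, then $H=z_0$, because otherwise $S\le3z_0H\le1/2\le\gamma$. So $S=2z_0^2$. Place mass $-\Delta/\gamma\le4z_0^2$ at $0$.

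In both cases the normalized second moment is $\gamma$ and the odd moments stay zero. ∎

## 6 Hiding a Direction from Matrix-Vector Queries

### 6.1 Lower Bound Instance

For $\ell\ge0$, put
$$k_\ell=2^{\ell+1},\qquad s_\ell=d^{-1/8}\Lambda^{16\ell},\qquad\delta_\ell=d^{-3/4}\Lambda^{-2k_\ell}.$$
Put $N_0=1$, and $N_\ell=\lceil d\Lambda^{3k_\ell}\rceil$ for $\ell\ge1$. Let $L\ge1$ be minimal with $\Lambda^{k_L}\ge n$, and write $k=k_L$.

By minimality, $2^L\le\log n/\log\Lambda\le K\log(2K)/c$. Hence $L\log\Lambda\le3c(1+\log(1/c))\log d\le(\log d)/1000$. It follows that
$$L\le k\le\Lambda,\qquad n\le\Lambda^k\le n^2,\qquad s_L\le d^{-1/10}\le\Lambda^{-100}.\tag{6.1}$$

Let $H_m(z)=\gamma^{m/2}\mathrm{He}_m(z/\sqrt\gamma)$ and $\bar H_m(y)=\mathbb E_\pi[H_m(z)\mid y]$. The moment assumptions say that $\bar H_1=\bar H_2=\bar H_3=0$. For $|y|\le\Lambda$, (4.1) gives $|\bar H_{r+1}(y)|\le(2\Lambda+\sqrt{r+1})^{r+1}$. So for such $y$,
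$$|\bar H_{r+1}(y)|\le\Lambda^{2r}\quad(3\le r\le k),\qquad|\bar H_{r+1}(y)|\le\Lambda^{2r}r^{r/2}\quad(r\ge3).\tag{6.2}$$
For $3\le r\le k$, define $\psi_r(y)=\Lambda^{-2r}\bar H_{r+1}(y)\,\mathbb 1[|y|\le\Lambda]$, which lies in $[-1,1]$.

**The mask.** A *type* is a pair $(r,\pm)$ with $3\le r\le k$. For each type and each *level* $\ell\in\{1,\dots,L\}$, draw a group of $N_\ell$ independent centers $u_j\sim\mathcal N(0,I_d)$. Write $\ell(j)$ for the level of center $j$. There are at most $n^8$ centers, and with probability $1-o(1)$ all of them have norm at most $2\sqrt d$.

To sample from $\mathcal M$:

1. Draw $y$ from its marginal under $\pi$.
2. Choose $r$ and $\ell$ uniformly, and choose the sign $\pm$ with probability $(1\pm\psi_r(y))/2$.
3. Choose a center $j$ uniformly from the resulting group, and draw $X\sim\mathcal N(s_\ell u_j,I)$.

**Latent variables.** Every row of the mixture can be written as
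$$X_i=G_i+z_iv+s_{\ell(J_i)}u_{J_i},\qquad G_i\sim\mathcal N(0,I-\gamma vv^\top).$$
For a row from $P_v$ we set $J_i=0$, with $u_0=0$ and $\ell(0)=0$. For a row from $\mathcal M$, the index $J_i$ is its center, and $z_i\sim\mathcal N(0,\gamma)$ independently. The triples $(y_i,J_i,z_i)$ are i.i.d. and independent of $v$ and the centers.

### 6.2 An Equivalent Query Game

Let $T=\lfloor\Lambda\rfloor+1$. After orthogonalizing and padding, the algorithm runs for $T$ rounds. In round $t$ it queries $\mathbf Xw_t$ and then $\mathbf X^\top a_t$. The matrices $W_t=(w_1,\dots,w_t)$ and $A_t=(a_1,\dots,a_t)$ have orthonormal columns. The extra round ensures that the output lies in the span of $W_T$.

It suffices to return the *reduced answers* $\Pi_{A_{t-1}}^\perp\mathbf Xw_t$ and $\Pi_{W_t}^\perp\mathbf X^\top a_t$, since the remaining components follow from earlier answers. Define
$$\tau_t=\langle v,w_t\rangle,\qquad\rho_t^2=\sum_{t'\le t}\tau_{t'}^2,\qquad D_t=1-\gamma\rho_t^2,\qquad\Gamma_t=\Pi_{W_t}^\perp\Big(I-\frac\gamma{D_t}vv^\top\Big)\Pi_{W_t}^\perp.$$
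On $W_t^\perp$, the matrix $\Gamma_t$ has one eigenvalue $(1-\gamma\|v\|^2)/D_t\in[1/\Lambda,1]$. Its other eigenvalues there equal $1$.

The following game produces the reduced answers without drawing $\mathbf X$. It starts from $\xi_0=z\in\mathbb R^n$. Round $t$ has three steps.

1. The algorithm chooses $w_t$. If $\rho_t>\rho_*:=d^{-3/8}$, the game halts.
2. Draw a fresh $g_t\sim\mathcal N(0,I_n)$ and set
$$h_t=\tau_t\xi_{t-1}+\sqrt{D_t/D_{t-1}}\,g_t,\qquad\xi_t=\frac{z-\gamma\sum_{t'\le t}\tau_{t'}h_{t'}}{D_t},\qquad x_{t,i}=h_{t,i}+s_{\ell(J_i)}\langle u_{J_i},w_t\rangle.$$
The algorithm receives $\Pi_{A_{t-1}}^\perp x_t$ and chooses $a_t$.
3. Form the *records* $\theta_t=\langle a_t,\xi_t\rangle$ and $\varphi_t(j)=\sum_{i:J_i=j}a_{t,i}$ for $j\ne0$. With fresh $\zeta_t\sim\mathcal N(0,\Gamma_t)$, the algorithm receives
$$f_t=\Pi_{W_t}^\perp\Big(\theta_tv+\sum_j\varphi_t(j)s_{\ell(j)}u_j\Big)+\zeta_t.$$

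The *rounded game* is the same, except that each record is rounded to the nearest multiple of $n^{-10}$ before $f_t$ is formed.

**Lemma 6.1.** *Up to the halting time, the joint law of $v$ and the queries in the rounded game is within total variation distance $o(1)$ of their law on the true data.*

*Proof.* Condition on $v$, the centers and all $(y_i,J_i,z_i)$. Let $\mathbf X^\circ$ have rows $G_i+z_iv$. Fix orthonormal $W=W_t$ and put $\tau=W^\top v$. By the Gaussian conditioning formula, given $W^\top X_i^\circ$, the vector $\Pi_W^\perp X_i^\circ$ has law $\mathcal N(\xi_i\Pi_W^\perp v,\Gamma_t)$, where
$$\xi=(z-\gamma\mathbf X^\circ W\tau)/D_t.$$

The rows share one covariance, so $\Pi_A\mathbf X^\circ$ and $\Pi_A^\perp\mathbf X^\circ$ are independent for fixed $A$. By Fact 4.1, after right queries $W$ and left queries $A$, the block $\Pi_A^\perp\mathbf X^\circ\Pi_W^\perp$ is distributed as $\Pi_A^\perp(\xi v^\top\Pi_W^\perp+\tilde G)$. Here $\tilde G$ has independent $\mathcal N(0,\Gamma_t)$ rows.

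Given the queries, this law depends only on $\Pi_A^\perp\mathbf X^\circ W$, which the reduced answers determine. Applying the block to the next query gives Steps 2 and 3, because $w_t^\top\Gamma_{t-1}w_t=D_t/D_{t-1}$. So the unrounded game has exactly the right law.

When all centers have norm at most $2\sqrt d$, rounding moves the mean of $f_t$ by at most $n^{-10}(1+2n^8\sqrt d)\le3n^{-3/2}$. The noise has variance at least $1/\Lambda$ in every direction of $W_t^\perp$. The total variation cost over all rounds is therefore $O(T\sqrt\Lambda\,n^{-3/2})=o(1)$. ∎

From now on, $\theta_t$ and $\varphi_t$ denote the rounded records. Our main lemma says that the coefficient of $v$ is nearly a fixed linear function of the coefficients of the centers.

**Lemma 6.2 (Masking).** *With probability $1-o(1)$ in the rounded game, there is a vector $b$, indexed by the centers, such that*
$$\sum_j\frac{b_j^2}{s_{\ell(j)}^2}\le1\qquad\text{and}\qquad\sum_t\big(\theta_t-\langle\varphi_t,b\rangle\big)^2\le C\Lambda^6.$$
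*The second sum is over the completed rounds.*

### 6.3 Proof of Theorem 5.1

Let $\mathcal B$ be the event that a vector $b$ as in Lemma 6.2 exists, yet some query has $|\tau_t|>\Lambda^4/\sqrt d$. This includes a query that halts the game.

It suffices to show that $\Pr[\mathcal B]=o(1)$. Indeed, Lemma 6.2 then gives $\rho_t\le\Lambda^5/\sqrt d<\rho_*$ throughout, with probability $1-o(1)$. So the game does not halt, and Lemma 6.1 gives the theorem.

**Changing the measure.** Define the *Gaussian game* by making two changes to the rounded game. Draw $v\sim\mathcal N(0,I/d)$ without conditioning, and draw $\zeta_t\sim\mathcal N(0,\Pi_{W_t}^\perp)$. The halting rule keeps Step 2 well defined.

The density of $\mathcal N(0,\Gamma_t)$ is at most $\sqrt\Lambda$ times that of $\mathcal N(0,\Pi_{W_t}^\perp)$. Therefore
$$\Pr_{\rm rounded}[\mathcal B]\le C\Lambda^{T/2}\Pr_{\rm Gaussian}[\mathcal B].\tag{6.3}$$

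**Reducing to one Gaussian matrix.** Let $B$ be the standard Gaussian matrix whose rows are $\sqrt d\,v$, the centers $u_j$, and $T$ further independent vectors that supply the noise. Let $\mathbf e_0$ select the first row. In the Gaussian game,
$$f_t=\Pi_{W_t}^\perp B^\top\lambda_t,\qquad\lambda_t=\Big(\theta_t/\sqrt d,\ \big(s_{\ell(j)}\varphi_t(j)\big)_j,\ \mathbf e_t\Big),$$
where $\mathbf e_t$ is the $t$-th basis vector of $\mathbb R^T$. Condition on all $(y_i,J_i,z_i)$ and all $g_t$. The whole game is then an adaptive procedure that queries $Bw_t$ and $B^\top\lambda_t$.

Apply Gram–Schmidt to $\lambda_1,\lambda_2,\dots$ to obtain $q_1,q_2,\dots$, and let $U_t$ be the span of the first $t$ of them. Then
$$\sqrt d\,\tau_t=\sum_{t'<t}\langle\mathbf e_0,q_{t'}\rangle\big\langle\Pi_{W_{t'}}^\perp B^\top q_{t'},w_t\big\rangle+\big\langle\Pi_{U_{t-1}}^\perp\mathbf e_0,Bw_t\big\rangle.$$
By Fact 4.1, each $\Pi_{W_{t'}}^\perp B^\top q_{t'}$ is conditionally a projected standard Gaussian vector. The last term is conditionally a centered Gaussian of variance at most $1$. So, outside an event of probability $3Te^{-\Lambda^4/2}$, all these vectors have norm at most $2\sqrt d$ and all the last terms are at most $\Lambda^2$ in absolute value. In that case
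$$\sqrt d\,|\tau_t|\le2\sqrt{Td}\,\|\Pi_{U_{t-1}}\mathbf e_0\|+\Lambda^2.\tag{6.4}$$

**Putting it together.** Suppose $b$ exists. Define
$$\lambda^\star=d^{-1/2}\Big(0,\ \big(b_j/s_{\ell(j)}\big)_j,\ \big(\theta_t-\langle\varphi_t,b\rangle\big)_t\Big),$$
with zeros for the rounds that were not completed. For each completed round,
$$\langle\lambda_t,\lambda^\star\rangle=\theta_t/\sqrt d=\langle\lambda_t,\mathbf e_0\rangle.$$
Hence $\|\Pi_{U_{t-1}}\mathbf e_0\|\le\|\lambda^\star\|\le C\Lambda^3/\sqrt d$ for every query $w_t$, and (6.4) gives $|\tau_t|\le\Lambda^4/\sqrt d$.

So $\Pr_{\rm Gaussian}[\mathcal B]\le3Te^{-\Lambda^4/2}$. By (6.3), $\Pr_{\rm rounded}[\mathcal B]=o(1)$. ∎

## 7 Proof of the Masking Lemma

### 7.1 Quadrature on the Projected Centers

The algorithm chooses its queries adaptively, so we need the centers to be well spread in every low-dimensional projection.

**Lemma 7.1.** *With probability $1-o(1)$, the following holds for every group of centers, at every level $\ell$. For every $W$ with $t\le T$ orthonormal columns and every polynomial $Q$ on $\mathbb R^t$ of degree at most $k_\ell$,*
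$$\frac1{N_\ell}\sum_{j\text{ in the group}}|Q(W^\top u_j)|\,\mathbb 1\big[\|W^\top u_j\|\le\Lambda\big]\ge\Lambda^{-2k_\ell}\|Q\|_1.$$

*Proof.* Write $m=k_\ell$, and normalize $Q$ to have Gaussian $L^2$ norm $1$. Its Hermite expansion has at most $(T+1)^m$ terms. By (4.1), $\|Q\|_1\le4^m(T+1)^{m/2}\le\Lambda^m$.

Gaussian hypercontractivity [OD14] gives $\mathbb EQ^4\le9^m$. By the Paley–Zygmund inequality, $\Pr[|Q|\ge1/2]\ge\frac9{16}9^{-m}$. For fixed $W$ we also have $\Pr[\|W^\top u\|>\Lambda]\le e^{-\Lambda^2/4}\le9^{-m}/16$. So the set
$$\{u:\ |Q(W^\top u)|\ge1/2,\ \|W^\top u\|\le\Lambda\}$$
has Gaussian measure at least $9^{-m}/2$.

These sets have at most $dT+(T+1)^m$ parameters. By Fact 4.3, their VC dimension is at most $d\Lambda^{2m}$, and with probability $1-e^{-d}$ all their empirical measures are accurate to $C\Lambda^{-m/2}\le9^{-m}/4$. The left side is then at least $9^{-m}/8\ge\Lambda^{-m}$. A union bound over $t$ and the at most $2\Lambda^2$ groups finishes the proof. ∎

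Fix $v$, and fix centers satisfying Lemma 7.1. Call $W$ *admissible* if it has at most $T$ orthonormal columns and $\tau=W^\top v$ has norm $\rho\le\rho_*$. Put
$$R=(\Lambda^2\rho_*/s_0)^3=\Lambda^6d^{-3/4},\qquad\text{so that}\qquad(\Lambda^2\rho_*)^m\le Rs_0^m\quad\text{for }m\ge3.\tag{7.1}$$

**Lemma 7.2.** *For each admissible $W$ and each type $(r,\pm)$, there are weights $\omega_j$ on the centers of that type with the following properties.*

1. *$|\omega_j|\le R\Lambda^{-5k_{\ell(j)}}/N_{\ell(j)}$, and $\omega_j=0$ if $\|W^\top u_j\|>\Lambda$. In particular, $\sum_j|\omega_j|\le R$.*
2. *For every $0\le\ell\le L$ and every polynomial $Q$ of degree at most $k_\ell$,*
$$\sum_{j:\,\ell(j)\le\ell}\omega_j\,Q\big(s_{\ell(j)}W^\top u_j\big)=Q_r(\Lambda^2\tau).$$

*Proof.* We choose the weights level by level. For $\ell=0$ both sides vanish, because $r>k_0$.

Suppose the levels below $\ell$ have been chosen. Let $F(Q)$ be $Q_r(\Lambda^2\tau)$ minus their contribution. Then $F$ vanishes on polynomials of degree at most $k_\ell/2$. On a monomial of degree $m$, (7.1) and property 1 give $|F|\le2R(\Lambda s_{\ell-1})^m$.

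Define $\tilde F(Q)=F(Q(\cdot/s_\ell))$. On a monomial of degree $m>k_\ell/2$, we get $|\tilde F|\le2R\Lambda^{-15m}\le R\Lambda^{-7k_\ell}$. So for $\deg Q\le k_\ell$, Lemma 7.1 gives
$$|\tilde F(Q)|\le R\Lambda^{-7k_\ell}\|Q\|_1\le\frac{R\Lambda^{-5k_\ell}}{N_\ell}\sum_j|Q(W^\top u_j)|.$$
The sum is over the centers of this type and level with $\|W^\top u_j\|\le\Lambda$.

By the Hahn–Banach theorem, $\tilde F(Q)=\sum_j\omega_jQ(W^\top u_j)$ for weights on these centers that obey property 1. This is property 2 at level $\ell$. We take the solution of least Euclidean norm, so that the weights are measurable in $W$. ∎

Set $b_0=0$. For a center $j$ of type $(r,\pm)$ and level $\ell$, set
$$b_j=\pm\frac{1-p}p\,(k-2)L\,N_\ell\,\omega_j.$$
By the definition of $\mathcal M$ and (6.1),
$$\Pr[J=j\mid y]\,b_j=\pm(1-p)\frac{1\pm\psi_r(y)}2\,\omega_j,\qquad|b_j|\le\Lambda^3R\Lambda^{-5k_\ell}\le\delta_\ell.\tag{7.2}$$
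This already gives the first inequality of Lemma 6.2:
$$\sum_j\frac{b_j^2}{s_{\ell(j)}^2}\le d^{1/4}\sum_{\ell\ge1}2\Lambda N_\ell\delta_\ell^2\le4\Lambda d^{-1/4}\sum_{\ell\ge1}\Lambda^{-k_\ell}\le1.$$

### 7.2 Bounding the Conditional Means

Fix an admissible $W$ and consider a single row with latent variables $(y,J,z)$. Let
$$h\sim\mathcal N(z\tau,\,I-\gamma\tau\tau^\top),\qquad x=h+s_{\ell(J)}W^\top u_J,\qquad\xi=\frac{z-\gamma\langle\tau,h\rangle}{1-\gamma\rho^2}.\tag{7.3}$$
Let $J^{>\ell}$ equal $J$ if $\ell(J)>\ell$, and $0$ otherwise. For $0\le\ell\le L$, define
$$M_\ell=\mathbb E\big[\xi-b_J\ \big|\ y,x,J^{>\ell}\big].$$
Call $(y,x)$ *typical* if $|y|\le\Lambda$ and $\|x\|\le\Lambda^2$.

**Lemma 7.3.** *If $J^{>\ell}\ne0$, then $M_\ell=-b_J$. If $(y,x)$ is typical, then $|M_\ell|\le\delta_{\ell+1}$.*

*Proof.* Given $J=j\ne0$, the variable $z$ is $\mathcal N(0,\gamma)$ and $\mathbb E[z\mid y,h]=\gamma\langle\tau,h\rangle$. So $\xi$ has conditional mean zero. This proves the first claim, and by (7.2) it proves the second when $J^{>\ell}\ne0$. Now assume that $J^{>\ell}=0$ and that $(y,x)$ is typical.

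**Expanding the likelihood.** Let $\mathcal L(z)$ be the density of $\mathcal N(z\tau,I-\gamma\tau\tau^\top)$ at $x$, relative to $\mathcal N(0,I)$. By Mehler's formula,
$$\mathcal L(z)=\frac1{\sqrt{1-\gamma\rho^2}}\exp\Big(\frac{2z\langle\tau,x\rangle-z^2\rho^2-\gamma\langle\tau,x\rangle^2}{2(1-\gamma\rho^2)}\Big)=\sum_{m\ge0}H_m(z)\Phi_m(x,\tau).$$
When $J=0$ we have $h=x$, and differentiation gives $\xi\mathcal L=(z-\gamma\partial_z)\mathcal L$. Since $(z-\gamma\partial_z)H_m=H_{m+1}$,
$$\mathbb E_\pi[\xi\mathcal L\mid y]=\sum_{m\ge3}\bar H_{m+1}(y)\Phi_m(x,\tau).$$
By (4.1) and (4.2), these series and their $z$-derivatives converge absolutely and uniformly for $|z|\le2\Lambda$.

**Applying Bayes' rule.** We can write $M_\ell$ as a ratio. Its denominator is at least $(1-p)\mathbb E_\pi[\mathcal L\mid y]\ge1/4$, because $\mathcal L(z)=1+o(1)$ for $|z|\le2\Lambda$. By (7.2), its numerator is $1-p$ times
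$$\sum_{m\ge0}\Big[\bar H_{m+1}(y)\Phi_m(x,\tau)-\sum_{(r,\pm)}\pm\frac{1\pm\psi_r(y)}2\sum_{\substack{j\text{ of type }(r,\pm)\\ \ell(j)\le\ell}}\omega_j\,\Phi_m\big(x,s_{\ell(j)}W^\top u_j\big)\Big].$$

For $m\le k_\ell$, Lemma 7.2 shows that the innermost sum is $\mathbb 1[m=r]\,\Lambda^{2r}\Phi_r(x,\tau)$. The two signs combine to give the factor $\psi_r(y)=\Lambda^{-2r}\bar H_{r+1}(y)$. So the bracket vanishes. For $m\le2$ this uses $\bar H_1=\bar H_2=\bar H_3=0$.

For $m>k_\ell$, we use (4.2), (6.1), (6.2) and (7.1). The bracket is at most
$$R(\Lambda^3s_0)^m+kR(\Lambda^4s_L)^m\le2\Lambda R\,\Lambda^{-96m}$$
in absolute value. Summing over $m$ gives $|M_\ell|\le16\Lambda R\,\Lambda^{-96(k_\ell+1)}\le\delta_{\ell+1}$. ∎

### 7.3 Concentration under Adaptive Queries

Let $\bar t$ be the number of completed rounds. There is nothing to prove if $\bar t=0$. Write $W=W_{\bar t}$, $A=A_{\bar t}$ and $\xi=\xi_{\bar t}$. The halting rule makes $W$ admissible, and we take $b$ from Section 7.1 for this $W$.

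For row $i$, let $x^{(i)}=(x_{t,i})_{t\le\bar t}$ and $h^{(i)}=(h_{t,i})_{t\le\bar t}$. Let $M_{\ell,i}$ be the function $M_\ell$ evaluated at this row. Let $\chi_i$ be the indicator that $(y_i,x^{(i)})$ is typical.

**A good event.** With probability $1-o(1)$, for all rows $i$ and all completed rounds $t$ and $t'>t$,
$$|y_i|\le\Lambda,\qquad|z_i|\le2\Lambda,\qquad|g_{t,i}|\le\Lambda,\qquad|\langle a_t,g_{t'}\rangle|\le\Lambda.$$
This follows from $n\le e^\Lambda$ and the independence of $g_{t'}$ from $a_t$. Call this event $\mathcal G$.

Step 2 of the game implies that
$$\xi_t=\xi_{t-1}-\frac{\gamma\tau_t}{\sqrt{D_tD_{t-1}}}\,g_t.$$
So on $\mathcal G$, both $|\xi_{t,i}-z_i|$ and $|\langle a_t,\xi-\xi_t\rangle|$ are at most $2\rho_*\sqrt T\Lambda=o(1/\Lambda)$. It follows that $\|h^{(i)}\|\le\Lambda^2/2$ and that all records lie in $[-n,n]$.

Rounding changes $\theta_t-\langle\varphi_t,b\rangle$ by $O(n^{-2})$. Writing $b_J=(b_{J_i})_{i\le n}$, we obtain on $\mathcal G$
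$$\Big(\sum_t\big(\theta_t-\langle\varphi_t,b\rangle\big)^2\Big)^{1/2}\le\|A^\top(\xi-b_J)\|+o(1).\tag{7.4}$$

**Splitting by level.** Define
$$e_i^{(0)}=(\xi_i-b_{J_i}-M_{0,i})\,\mathbb 1[|y_i|\le\Lambda],\qquad e_i^{(\ell)}=(M_{\ell-1,i}-M_{\ell,i})\,\chi_i\quad(1\le\ell\le L).$$
On $\mathcal G$, a row that is not typical must have $J_i\ne0$ and $\|W^\top u_{J_i}\|>\Lambda$. For such a row, $M_{0,i}=-b_{J_i}=0$. So on $\mathcal G$,
$$\xi-b_J=\sum_{\ell=0}^Le^{(\ell)}+(M_{L,i}\chi_i)_{i\le n}.\tag{7.5}$$
The last vector has norm at most $\sqrt n\,\delta_{L+1}=o(1)$, by Lemma 7.3 and (6.1).

**Freezing the records.** Fix $\ell\in\{0,\dots,L\}$. A *list* assigns a value in $n^{-10}\mathbb Z\cap[-n,n]$ to every $\theta_t$ and to every $\varphi_t(j)$ with $\ell(j)\le\ell$, for $t\le T$. A list has at most $C\Lambda^2N_\ell$ entries, so there are at most $\exp(C\Lambda^3N_\ell)$ lists.

For each list, run a *frozen game* that forms $f_t$ from the listed values in place of those records. The other records are computed as before. All these games share the same underlying randomness, with $\zeta_t$ generated as $\Gamma_t^{1/2}$ times a standard Gaussian vector. We condition on those standard Gaussian vectors. On $\mathcal G$, the rounded game coincides with the frozen game for its own list of records.

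In one frozen game, each query and each halting decision is a function of $(y_i,J_i^{>\ell})_{i\le n}$ and the earlier vectors $x_t$. For fixed queries, Step 2 generates the rows $x^{(i)}$ independently from the law (7.3), one coordinate at a time. Now condition on $(y_i,J_i^{>\ell},x^{(i)})_{i\le n}$. This determines $W$, $A$ and $b$. By Fact 4.1, the pairs $(J_i,z_i)$ are then independent, with the single-row conditional laws of Section 7.2.

Consequently, the coordinates of $e^{(\ell)}$ are conditionally independent. They are centered by the tower property. They are also subgaussian:

- For $\ell\ge1$, Lemma 7.3 bounds them by $2\delta_\ell$.
- For $\ell=0$, each is zero or equals $(z_i-\mathbb E[z_i\mid y_i,x^{(i)},J_i])/D_{\bar t}$. This is bounded by $C\Lambda$ if $J_i=0$, and is Gaussian with variance $O(1)$ otherwise.

Apply Fact 4.2 with $u=\Lambda^4N_\ell$, and take a union bound over the lists and over $\ell$. With probability $1-o(1)$, the rounded game satisfies $\mathcal G$ and
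$$\|A^\top e^{(0)}\|^2\le C\Lambda^6,\qquad\|A^\top e^{(\ell)}\|^2\le C\delta_\ell^2\Lambda^4N_\ell\le Cd^{-1/2}\quad(1\le\ell\le L).$$

**Completing the proof.** By (7.5), $\|A^\top(\xi-b_J)\|\le C\Lambda^3+CLd^{-1/4}+o(1)$. Together with (7.4), this gives the second inequality of Lemma 6.2. ∎

## 8 Consequences for Mean Estimation and Preconditioning

Appendix B of [ABCS26] obtains Mahalanobis error $O(\sqrt{\epsilon\kappa})$ for mean estimation from the fast filter of [DHL19]. Appendix A of the same paper removes the dependence on $\kappa$ in regression by robust preconditioning. Theorem 5.1 limits what few products can achieve in both tasks.

**Corollary 8.1.** *Let $K$ and $\Lambda$ be as in Theorem 1.3. Let $\epsilon\in(0,1/2)$ and $\kappa\ge2$, with $1/\epsilon,\kappa\le\Lambda^{1/4}$. Consider algorithms with at most $\Lambda$ queries and at most $d^K$ samples from an $\epsilon$-contamination of $\mathcal N(m,\Sigma)$, where $\kappa^{-1}I\preceq\Sigma\preceq I$ and $I-\Sigma$ has rank one. For each statement below, there is a distribution over instances on which it holds for every such algorithm with probability $1-o(1)$.*

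1. *The estimate $\hat m$ satisfies $\|\hat m-m\|\ge(1/8-o(1))\sqrt\epsilon$ and $\|\hat m-m\|_{\Sigma^{-1}}\ge(1/8-o(1))\sqrt{\epsilon\kappa}$.*
2. *Even when $m=0$, the output $\hat\Sigma\succ0$ leaves $\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$ with condition number at least $(1-o(1))\kappa$.*

*Proof.* Take $y\equiv0$, $\gamma=1-1/\kappa$, $p=\epsilon/2$ and $\bar\mu=\sqrt\epsilon/8$. Let $z$ have the law from Lemma 5.2. The mixture in Theorem 5.1 is then an $\epsilon$-contamination of $\mathcal N(z_0v,\Sigma)$ with $\Sigma=I-\gamma vv^\top$, for any $|z_0|\le\bar\mu$.

For the first claim, take $z_0=\bar\mu$. Apply (5.1) with $S=I$ and with $S=\Sigma^{-1}$, and note that $\|v\|_{\Sigma^{-1}}^2=(1-o(1))\kappa$.

For the second claim, take $z_0=0$. Let $\hat w$ be a unit eigenvector of $\hat\Sigma$ for its least eigenvalue, and let $\bar v=v/\|v\|$. Theorem 5.1 gives $\hat w^\top\Sigma\hat w=1-o(1)$. The condition number is therefore at least
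$$\frac{\hat w^\top\Sigma\hat w}{\hat w^\top\hat\Sigma\hat w}\cdot\frac{\bar v^\top\hat\Sigma\bar v}{\bar v^\top\Sigma\bar v}\ge\frac{\hat w^\top\Sigma\hat w}{\bar v^\top\Sigma\bar v}=(1-o(1))\kappa.\qquad∎$$

## 9 Conclusion

Suppose that $\kappa\ge2$ and that $1/\epsilon$ and $\kappa$ are $d^{o(1)}$. For algorithms with $d^{o(1)}$ matrix-vector products and polynomially many samples, the error rate and the condition $\epsilon\kappa\lesssim1$ in [ABCS26] can be improved by at most constant factors.

We did not optimize $c$, and a wide gap remains between $d^{c/\log(2K)}$ and the trivial upper bound of $d$ queries. We do not know whether the exponent must decay with $K$, or whether the bound survives when exact row norms are given for free.
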